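# Tight Bounds on the Noise Offset for Non-tracking Web Analytics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A proxy that forwards encrypted answers can make their histogram differentially private by mixing in noise answers. For $b$ buckets and $A$ answers per user, Akkus et al. prove that roughly $(2A/\epsilon)\ln(1/\delta)$ noise answers per bucket give $(\epsilon,\delta)$-differential privacy under replacement of one user. This paper determines the least possible expected number per bucket, over all mechanisms that only add answers, up to an additive $O(A+A/\epsilon)$ with an absolute constant. With $L=\ln(e+\epsilon/\delta)$, this number is $(A/\epsilon)(L+2\sqrt L-\frac12\ln L)$ when $b\ge L/2$, and an explicit formula covers every $b\ge2$. For fixed $\epsilon$ and $\delta\to0$, the earlier overhead is thus halved. With many buckets, the saving costs accuracy. We find the exact trade-off between the leading constant and the mean squared error in the limit $\epsilon\to0$, $L\to\infty$, $b/L\to\infty$.

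**Categories and Subject Descriptors:** K.6.5 [Management of Computing and Information Systems]: Security and Protection

**Keywords:** Differential Privacy, Histograms, One-sided Noise, Lower Bounds

## 1. INTRODUCTION

In the web analytics system of Akkus et al. [1], each client sends $A$ encrypted answers to a publisher, and each answer names one of $b$ buckets. The publisher adds noise answers and passes the mixture to a data aggregator, which decrypts and counts. Since the publisher only adds answers, the noise is centered at a positive *offset* that the aggregator later subtracts.

The offset largely determines the cost of the system. In the example scenario of [1], noise answers account for most of the bandwidth and decryption time. Theorem 1 of [1] shows that resampled Laplace noise is $(\epsilon,\delta)$-differentially private with offset

$$\frac{2A}{\epsilon}\ln\Big(\frac{A(e^{\epsilon/2}-1)}{\delta}+\frac12\Big).\tag{1}$$

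Later work has settled the corresponding problem for a single count [3, 10, 15], where the answer is about $(A/\epsilon)\ln(1/\delta)$. Replacing a user, however, lowers some buckets and raises others. Giving half of the privacy budget to each change doubles the single-count answer, and leads back to the leading term of (1).

This paper closes the gap between these two bounds, and makes three contributions. First, we give a mechanism that removes the factor two for every number of buckets. Second, we prove a lower bound that matches it up to an additive $O(A+A/\epsilon)$, even against noise that is correlated across buckets or depends on the data. For fixed $A$ and $\epsilon$, this identifies every term of the optimal offset that grows as $\delta\to0$. In particular, a histogram with three or more buckets costs more than a single count, by an unbounded amount. Third, for many buckets and in the limit of small $\epsilon$ and $\delta/\epsilon$, we determine how much accuracy each reduction of the leading constant costs. We know of no earlier bounds for this problem that match even in the leading constant.

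Section 2 fixes the model. Sections 3 and 4 describe the mechanisms, and Section 5 states the results. Section 6 gives a numerical example. Sections 7 and 8 discuss related and future work. The appendices contain the proofs.

## 2. GOALS AND ASSUMPTIONS

### 2.1 Privacy Goal

We use the setting of Theorem 1 of [1]. A user is a vector $u\in\mathbb Z_{\ge0}^b$ with $\sum_iu_i=A$. A dataset $x$ is a finite list of users, and $f(x)$ is their sum. Two datasets are neighbors if one is obtained from the other by replacing one user.

**DEFINITION 1 ([8]).** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(x)\in S]\le e^\epsilon\Pr[\mathcal A(x')\in S]+\delta$ for all neighbors $x,x'$ and all sets $S$.

### 2.2 Overhead Goal

**DEFINITION 2.** A *padding mechanism* outputs $f(x)+X$, where $X\in\mathbb Z_{\ge0}^b$ is random and its law may depend on $x$. Its *offset* is $\sup_x\frac1b\mathbb E\sum_iX_i$. We write $o^*$ for the infimum of the offsets of all $(\epsilon,\delta)$-DP padding mechanisms.

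The supremum ranges over datasets of all sizes. When the law of $X$ does not depend on $x$, the number of users plays no role.

### 2.3 Non-goals

We do not consider mechanisms that drop real answers. Our lower bounds use users who put all $A$ answers in one arbitrary bucket, as the theorem of [1] allows. For $A>1$, they do not cover queries that forbid such users. Like [1], we assume exact sampling from real-valued distributions.

## 3. OVERVIEW

Throughout, the unit of noise is $\lambda=A/\epsilon$, and $L=\ln(e+\epsilon/\delta)$. This section is informal.

Only the left tail of the noise runs into zero. Suppose that, in units of $\lambda$, the left tail decays at rate $a$ and the right tail at rate $c$. A replacement removes as many answers as it adds, so privacy needs only $a+c\le1$. The offset is then about $L/a+1/c$. The symmetric choice gives about $2L$, whereas the best choice gives $(\sqrt L+1)^2$. With few buckets we can do better by fixing the total number of noise answers, because then no right tail is needed to keep the noise from growing.

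For the lower bound, we empty one bucket, one noise answer at a time. Each move can reduce a probability by a factor $e^\epsilon$, and this alone gives the single-count bound. However, each removed answer can go to many other buckets, so the set of noise vectors reached keeps growing. Measuring this growth gives the remaining terms.

## 4. DESIGN DETAILS

Both mechanisms draw a real vector $Y\ge0$, independently of the data, and add $X_i=\lfloor\lambda Y_i\rfloor$ noise answers to bucket $i$.

### 4.1 Noise with a Fixed Budget

**Algorithm 1 (BudgetNoise).** The parameters are $m\ge\epsilon$ and $w\ge2$. Draw $Y$ from the simplex $\{y\ge0:\sum_iy_i=b(m+w)\}$ with density proportional to $e^{h(y)}$, where

$$h(y)=\min_{\emptyset\ne S\subseteq\{1,\dots,b\}}\ \sum_{i\in S}(y_i-m).$$

Thus $h(y)=-\sum_i(m-y_i)_+$ if some $y_i\le m$, and $h(y)=\min_iy_i-m$ otherwise. Here $t_+=\max(t,0)$.

### 4.2 Independent Noise

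**Algorithm 2 (SkewedNoise).** The parameters are $m\ge0$ and $0<c<1$. Put $a=1-c$. For each bucket independently, set $Y_i=m+E/c-E'/a$, where $E,E'$ are independent standard exponential variables, and resample while $Y_i<0$.

For $c=1/2$, this is the resampled Laplace noise of [1].

## 5. ANALYSIS

Unless indicated otherwise, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

### 5.1 The Optimal Offset

Define

$$\varphi(w)=w+(b-2)\ln\Big(1+\frac L{bw}\Big),\qquad \Phi=\inf_{w>0}\varphi(w),$$

$$P=\min\Big\{b^{3/2},\ \sqrt L+\frac Lb\Big\},\qquad \Lambda=L+\Phi-\ln P.$$

For $b\ge3$, the minimizer of $\varphi$ is the nonnegative root $w_*$ of the quadratic equation $w(1+bw/L)=b-2$. For $b=2$, we have $w_*=\Phi=0$.

**THEOREM 1.** *For all $b\ge2$, $A\ge1$, $\epsilon>0$ and $0<\delta<1$,*

$$o^*=\frac A\epsilon\,\Lambda\pm O\Big(A+\frac A\epsilon\Big).$$

*BudgetNoise attains this bound, and does so for the number $\frac1b\sum_iX_i$ with probability one.*

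At the two ends of the range of $b$, the formula simplifies to

$$\Lambda=\begin{cases}L+(b-2)\ln L+O_b(1)&\text{for fixed }b,\\[2pt] L+2\sqrt L-\tfrac12\ln L+O(1)&\text{for }b\ge L/2.\end{cases}$$

It always satisfies $\Lambda\le L+2\sqrt L$. In the same units, (1) equals $2L+2\ln A+O(1)$ when $\delta\le\epsilon\le1$.

### 5.2 Independent Noise

**THEOREM 2.** *Let $m\ge0$ be the least value with $e^{am}\ge c\,(1+(e^{a\epsilon}-1)/\delta)$. Then SkewedNoise is $(\epsilon,\delta)$-DP, and its offset is at most*

$$\lambda\Big(\frac{m+1/c}{1-ce^{-am}}-\frac1a\Big).\tag{2}$$

*For $c=1/(1+\sqrt L)$, this is at most $\lambda(L+2\sqrt L-\frac12\ln L)+O(A+A/\epsilon)$.*

For $b\ge L/2$, independent noise therefore already attains the bound of Theorem 1.

### 5.3 Accuracy

A small $c$ lengthens the right tail and increases the error. The next theorem shows that, with many buckets, this loss is unavoidable. If the aggregator subtracts a number $s$ from every count, its mean squared error is

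$$\mathrm{MSE}=\sup_x\frac1b\sum_i\mathbb E(X_i-s)^2.$$

**THEOREM 3.** *Fix $1<\kappa\le2$, and consider a sequence of parameters with $\epsilon\to0$, $L\to\infty$ and $b/L\to\infty$. For all $(\epsilon,\delta)$-DP padding mechanisms whose offsets $o$ satisfy $\limsup o/(\lambda L)\le\kappa$, and all choices of $s$,*

$$\liminf\frac{\mathrm{MSE}}{\lambda^2}\ \ge\ \kappa^2+\Big(\frac{\kappa}{\kappa-1}\Big)^2.$$

*SkewedNoise with $c=1-1/\kappa$ attains equality.*

The mechanism of [1] lies at the endpoint $\kappa=2$, once its offset is set by Theorem 2.

## 6. EXAMPLE SCENARIO

With $\epsilon=0.5$ and $\delta=2\cdot10^{-8}$, formula (1) reproduces the offsets used in the scenario of [1]. Table 1 compares them with bound (2).

**Table 1: Noise answers per bucket, and approximate standard deviation of the noise.**

| Mechanism | $A=1$ | $A=3$ | $A=10$ | Std. deviation |
|---|---|---|---|---|
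| Akkus et al. [1] | 66 | 211 | 751 | $5.7A$ |
| SkewedNoise, $c=0.5$ | 63.2 | 190 | 632 | $5.7A$ |
| SkewedNoise, $c=0.4$ | 54.3 | 163 | 543 | $6.0A$ |
| SkewedNoise, $c=0.2$ | 46.1 | 139 | 461 | $10.3A$ |

The second row only recalibrates the original noise. At these parameters $L\approx17$, so the saving in the last row is 30–39%, short of the limiting one half.

## 7. RELATED WORK

The closest work is [1]. We take from it the model, the use of resampling, and the method of charging the outputs near the boundary to $\delta$.

Several papers treat a single count. Geng et al. [10] analyze the truncated Laplace mechanism, and Case et al. [3] develop nonnegative versions of it and of other distributions. Xiao et al. [15] establish optimal one-sided noise for one release, and optimize noise for repeated releases by convex programming. Feldman et al. [9] combine one-sided noise with subsampling. The one-dimensional recursion in Lemma 4(i) is standard in this literature, and also underlies optimal partition selection [5]. It does not capture the term $\Phi$.

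Other systems add noise messages to histograms, using negative binomial counts [11] or truncated discrete Laplace counts [2]. Murakami et al. [14] introduce asymmetric geometric counts for a shuffler that also drops real messages. Their asymmetry comes from this subsampling. Without it, their distribution is symmetric with rate $\epsilon/2$. In SkewedNoise, the asymmetry instead comes from accounting for the two tails jointly, in the spirit of bounded-range analysis [7]. Dagan and Kur [4] obtain bounded noise of optimal order for many queries, in a setting where one user can change every query.

BudgetNoise is an exponential mechanism [13] on a simplex, and is related to the $K$-norm mechanism of Hardt and Talwar [12], who also use volumes to prove lower bounds. Our lower bound combines two classical devices: averaging over shifts to remove the dependence on the data, and double counting with Pólya urn weights.

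## 8. CONCLUSION & FUTURE WORK

We have determined the offset needed to privatize a histogram by adding answers, up to an additive $O(A+A/\epsilon)$ for all parameters. The exact value of this additive term remains open. Two other directions are to extend the accuracy trade-off of Theorem 3 to $b=O(L)$, and to build a fast finite-precision sampler for BudgetNoise.

# APPENDIX

## A. PROPERTIES OF THE FORMULA

In all appendices, $d=b-2$.

**LEMMA 1.**

*(a) $w_*\le\Phi\le2\sqrt L$ and $1\le P\le2L$.*

*(b) If $b\le\sqrt L$, then $d/2\le w_*\le d$. If $b\ge\sqrt L$, then $w_*+2\ge\sqrt L/2$.*

*(c) If $b\ge L/2$, then $\Lambda=L+2\sqrt L-\frac12\ln L+O(1)$.*

*(d) The sum of $e^{-(\varphi(w)-\Phi)/2}$ over any set of positive numbers $w$ spaced at least $\epsilon$ apart is $O(1+\sqrt b/\epsilon)$.*

PROOF. Part (a) follows from $w\le\varphi(w)\le w+L/w$ and $L\ge1$.

For (b), the equation $w_*(1+bw_*/L)=d$ gives $w_*\le d$. If $b\le\sqrt L$, then $bw_*/L\le1$, so $w_*\ge d/2$. If $b\ge\sqrt L$ and $w=\sqrt L/2-2>0$, then $w(1+bw/L)\le b/2-2+b/4\le d$, so $w_*\ge w$.

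For (c), we may assume that $L$ is large. Then $P=\sqrt L+O(1)$ and $w_*\ge\sqrt L/4$. Using $\ln(1+t)\ge t-t^2/2$,

$$\Phi\ge w_*+\frac{dL}{bw_*}-\frac{L^2}{2bw_*^2}\ge2\sqrt{dL/b}-16=2\sqrt L-O(1).$$

For (d), the summand is unimodal and at most 1, so it suffices to show that its integral is $O(\sqrt b)$. For $b=2$ the integral is 2. For $b\ge3$, the function $w(1-\varphi'(w))=dL/(bw+L)$ is decreasing and equals $w_*$ at $w_*$. Integrating from $w_*$ gives

$$\varphi(w)-\Phi\ge w-w_*-w_*\ln(w/w_*).$$

With $t=w_*/2$, the integral is therefore at most $2\Gamma(t+1)(e/t)^t$. By Stirling's formula this is $O(\sqrt{1+t})=O(\sqrt b)$. □

## B. ANALYSIS OF THE MECHANISMS

Call $v\in\mathbb R^b$ a *shift* if $\sum_iv_i=0$ and $\sum_i(v_i)_+\le\epsilon$.

**LEMMA 2.** *Let $D$ be the nonnegative orthant, or its intersection with a hyperplane of constant coordinate sum. Let $Y$ have density $\rho$ on $D$. Suppose that $\rho(y)\le e^\epsilon\rho(y+v)$ whenever $v$ is a shift and $y,y+v\in D$. Suppose also that, for some $a,B>0$,*

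$$\Pr[Y_i<t]\le B(e^{at}-1)\quad\text{for all }i\text{ and }0\le t\le\epsilon.$$

*Then adding $\lfloor\lambda Y\rfloor$ is $(\epsilon,B(e^{a\epsilon}-1))$-DP.*

PROOF. Rounding is post-processing, so consider $f(x)+\lambda Y$. For neighbors $x,x'$, the vector $v=(f(x)-f(x'))/\lambda$ is a shift. The output produced by $y$ on $x$ is produced by $y+v$ on $x'$. The density ratio is thus at most $e^\epsilon$ unless $Y+v\notin D$. That event has probability at most

$$\sum_{i:v_i<0}B(e^{a|v_i|}-1)\le B(e^{a\epsilon}-1),$$

because $t\mapsto e^{at}-1$ is superadditive on $[0,\infty)$. □

### B.1 Proof of Theorem 2

Before resampling, a coordinate has density $ac\,e^{a(y-m)}$ for $y\le m$, and $ac\,e^{-c(y-m)}$ for $y\ge m$. Its log-density has slopes in $[-c,a]$. A shift therefore lowers the joint log-density by at most $(a+c)\epsilon=\epsilon$.

A draw is rejected with probability $p=ce^{-am}$. The density before resampling is everywhere at most $ac\,e^{a(y-m)}$, so

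$$\Pr[Y_i<t]\le\frac p{1-p}(e^{at}-1).$$

The choice of $m$ gives $p/(1-p)\le\delta/(e^{a\epsilon}-1)$, and Lemma 2 gives privacy. Rejected draws have mean $-1/a$. Hence $m+1/c-1/a=(1-p)\mathbb EY_i-p/a$, which yields (2).

For $c=1/(1+\sqrt L)$, we have $1/a=1+1/\sqrt L\le2$. Since $1+(e^{a\epsilon}-1)/\delta\le e^{L+\epsilon}$,

$$m\le(L+\epsilon+\ln c)/a\le L+\sqrt L-\tfrac12\ln L+2\epsilon.$$

Also $p\le\min\{1/2,\,2\delta/\epsilon\}=O(e^{-L})$. Substituting into (2) completes the proof. □

### B.2 The Upper Bound in Theorem 1

We may assume $L\ge16$. Otherwise we decrease $\delta$ until $L=16$, which changes $\Lambda$ by $O(1)$. Run BudgetNoise with

$$w=w_*+2,\qquad m=\Lambda-w+K,\qquad K=2\epsilon+K_0,$$

where $K_0$ is a large absolute constant. By Lemma 1(a), $\epsilon\le m\le L+2\sqrt L+K$. The mechanism always adds at most $b\lambda(\Lambda+K)$ answers, so it remains to prove privacy.

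A shift changes every subset sum, and hence $h$, by at most $\epsilon$. This is the first condition of Lemma 2. For the second, we bound the density of one coordinate.

**The marginal density.** Put $u=y-m\mathbf 1$ and $W=bw$, so that $\sum_iu_i=W$. Let $g(t)=e^{\min(t,0)}\mathbf 1[t\ge-m]$. For a standard exponential $E$, we have $g(t)=\Pr[t+\min(E,m)\ge0]$. So $g$ is the convolution of $\mathbf 1_{[0,\infty)}$ with the law of $-\min(E,m)$. Its convolution powers are therefore

$$g^{*n}(t)=\frac{\mathbb E(t+G_n)^{n-1}}{(n-1)!}\qquad(t>0),$$

where $G_n$ is a sum of $n$ independent copies of $\min(E,m)$. Define

$$Q=\mathbb E\Big(1+\frac{G_{b-1}}W\Big)^d,\qquad I=\int_0^we^t\Big(1-\frac tw\Big)^{b-1}dt.$$

On the simplex, $e^h=\prod_ig(u_i)+\int_0^we^t\,\mathbf 1[\min_iu_i\ge t]\,dt$. Integrating over $u_1,\dots,u_{b-1}$, the normalizing constant is

$$Z=g^{*b}(W)+\int_0^we^t\frac{(W-bt)^{b-1}}{(b-1)!}\,dt\ \ge\ \frac{W^{b-1}(Q+I)}{(b-1)!}.$$

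The density of $Y_i$ at $t\in[0,m]$ is

$$\frac{e^{t-m}g^{*(b-1)}(W+m-t)}Z\le\frac{e^{t-m}(1+m/W)^d\,W^dQ}{d!\,Z}\le Be^t,$$

where

$$B=\frac{e^{-m}(1+m/W)^d}{w(1+I/Q)}.$$

So Lemma 2 applies with $a=1$ and this $B$.

**The denominator is $\Omega(P)$.** If $b\ge\sqrt L$, then $w\ge\sqrt L/2\ge P/4$.

If $b\le\sqrt L$, then $w\ge b/2+1$, and

$$Q\le\mathbb Ee^{G_{b-1}/w}\le(1-1/w)^{-(b-1)}\le e^2.$$

The equation for $w_*$ gives $b-1\le w(1+b^2/L)$. For $t\le w/2$, the inequality $\ln(1-t/w)\ge-t/w-t^2/w^2$ then shows that the integrand of $I$ is at least $\exp(-tb^2/L-4t^2/b)$. This is at least $e^{-1/2}$ for $0\le t\le\frac14\min\{\sqrt b,L/b^2\}$. Since $L/b\ge\sqrt L$ in this case,

$$wI/Q=\Omega(\min\{b^{3/2},L/b\})=\Omega(P).$$

**Conclusion.** We have $d\ln(1+L/W)\le\Phi-w_*\le2\sqrt L$. By concavity of the logarithm and $L\ge16$,

$$d\ln\Big(1+\frac mW\Big)\le\Big(1+\frac{2\sqrt L+K}L\Big)(\Phi-w_*)\le\Phi-w_*+4+\frac K2.$$

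Substituting the value of $m$ gives $\ln B\le-L-K/2+O(1)$. Hence

$$B(e^\epsilon-1)\le B\epsilon e^\epsilon\le\epsilon e^{-L}e^{-K_0/2+O(1)}\le\delta$$

when $K_0$ is large enough. □

## C. ANALYSIS OF THE LOWER BOUND

### C.1 Reduction to Symmetric Noise

Let $N\in\mathbb Z_{\ge0}^b$ be exchangeable, with mass function $p$ extended by zero to $\mathbb Z^b$. Write $\mathbf e_j$ for the unit vectors and $N_{-1}=(N_2,\dots,N_b)$. For $j\ge2$, define

$$\xi_j(z)=\big(p(z)-e^\epsilon p(z-\mathbf e_1+\mathbf e_j)\big)_+.$$

The *excess* of $N$ is $\eta=\sum_z\xi_j(z)$, which does not depend on $j$. It is the least number such that

$$\Pr[N\in S]\le e^\epsilon\Pr[N+\mathbf e_i-\mathbf e_j\in S]+\eta\quad\text{for all }S\text{ and }i\ne j.\tag{3}$$

Discarding coordinates, while keeping at least two, does not increase the excess. Moreover, the moves in (3) preserve the total $T=\sum_iN_i$. So if $\eta_T$ is the excess of $N$ conditioned on $T$, then $\mathbb E\eta_T=\eta$.

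**LEMMA 3.** *For every $(\epsilon,\delta)$-DP padding mechanism, there is a random dataset such that $\lfloor X/A\rfloor$, with its coordinates permuted uniformly at random, has excess at most $2\delta$.*

PROOF. Let $n_0=\lceil b/\delta\rceil$, and draw $t$ uniformly from the vectors in $\mathbb Z_{\ge0}^b$ with sum $n_0$. For each $i$, take $t_i$ users equal to $A\mathbf e_i$, and list all users in random order. Let $N^t=\lfloor X/A\rfloor$ on this dataset. Dividing the output by $A$ and rounding down gives $t+N^t$.

If $t_j\ge1$, the datasets for $t$ and $t'=t+\mathbf e_i-\mathbf e_j$ can be coupled as neighbors. Therefore

$$\Pr[N^t\in S]\le e^\epsilon\Pr[N^{t'}+\mathbf e_i-\mathbf e_j\in S]+\delta.$$

The map $t\mapsto t'$ is injective, and $\Pr[t_j=0]=(b-1)/(n_0+b-1)\le\delta$. Averaging over $t$ and over permutations gives (3) with $2\delta$. □

### C.2 Emptying One Bucket

A *cell* is a subset of $\mathbb Z_{\ge0}^{b-1}$, with coordinates indexed by $2,\dots,b$, of the form

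$$C=\{z:\ z_j\ge\ell_j\text{ for }j\in J,\quad z_j=\ell_j\text{ for }j\notin J\}.$$

Here the $\ell_j$ are nonnegative integers and $J\ne\emptyset$. Coordinates in $J$ are *free*, and the others are *frozen*. For a given total $T$, the *slack* of $C$ at height $M$ is $W=T-M-\sum_j\ell_j$. The event $\{N_1=M,\,N_{-1}\in C\}$ is empty if $W<0$.

**LEMMA 4.** *Let $N$ be exchangeable, with constant total $T$ and excess $\eta$. Put $M_0=\lceil(\ln b)/\epsilon\rceil$.*

*(i) $\Pr[N_1=M]\le\eta e^{\epsilon M}$ for all $M\ge0$.*

*(ii) For every family of disjoint cells, there are weights $\pi(C)\ge0$ with sum at most 1 such that the following holds. If $M\ge M_0$, and $C$ has $n$ free coordinates and slack $W\ge0$ at height $M$, then*

$$\Pr[N_1=M,\,N_{-1}\in C]\le2\eta\,\pi(C)\Big[be^\epsilon+e^{\epsilon M}\Big(1+\frac{M-M_0}{W+b}\Big)^{-(n-1)}\Big].$$

PROOF. By definition,

$$p(t,z)\le e^\epsilon p(t-1,z+\mathbf e_j)+\xi_j(t,z).\tag{4}$$

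Take $j=2$, sum over $z$, and iterate from $t=M$ down to $t=0$. This gives (i), and shows in particular that $\eta>0$.

For (ii), let $q(t)=\Pr[N_1=t,\,N_{-1}\in C]$ and $\Xi(t)=\sum_{z\in C}\sum_{j\ge2}\xi_j(t,z)$. Let $W_t$ be the slack at height $t\le M$. For $z\in C$ with sum $T-t$, average (4) over $j\in J$ with the weights

$$\frac{z_j-\ell_j+1}{W_t+n},$$

which sum to 1. Then sum over $z$. Each $z'\in C$ with sum $T-t+1$ receives the same total weight, $\sum_{j\in J}(z'_j-\ell_j)/(W_t+n)=(W_t+1)/(W_t+n)$. Hence

$$q(t)\le r_t\,q(t-1)+\Xi(t),\qquad r_t=e^\epsilon\frac{W_t+1}{W_t+n}.$$

The factors $r_t$ are non-increasing in $t$. So every product $r_{t+1}\cdots r_M$ with $M_0\le t\le M$ is at most $\max\{1,R\}$, where

$$R=\prod_{t=M_0+1}^Mr_t=e^{\epsilon(M-M_0)}\prod_{i=1}^{n-1}\frac{W+i}{W+M-M_0+i}\le e^{\epsilon(M-M_0)}\Big(1+\frac{M-M_0}{W+b}\Big)^{-(n-1)}.$$

Iterating gives $q(M)\le(1+R)\,\zeta(C)$, where $\zeta(C)=q(M_0)+\sum_{t\ge0}\Xi(t)$ does not depend on $M$. By disjointness and (i),

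$$\sum_C\zeta(C)\le\eta e^{\epsilon M_0}+(b-1)\eta\le2\eta e^{\epsilon M_0}.$$

Set $\pi(C)=\zeta(C)/(2\eta e^{\epsilon M_0})$, and use $e^{\epsilon M_0}\le be^\epsilon$. □

### C.3 The Lower Bound in Theorem 1

Since $\Lambda\le3L$, we may assume that $L$ exceeds a large absolute constant and that $\epsilon\le L$. Then $\epsilon e^{-L}\ge\delta/2$.

Take a mechanism with offset $o$, and let $N$ be the vector given by Lemma 3. If $b>L$, keep only $\lfloor L\rfloor$ coordinates. By Lemma 1(c), this changes $\Lambda$ by $O(1)$. We may thus assume $b\le L$.

Condition on the total $T$. Write $\eta=\eta_T$ and $\tau=\epsilon T/b$. We claim that, for an absolute constant $K_1\ge3$,

$$\eta\ge\delta\,\big(\Lambda-\tau-K_1(1+\epsilon)\big).\tag{5}$$

Since $\mathbb E\eta_T\le2\delta$ and $\mathbb E\tau\le o/\lambda$, averaging (5) proves the lower bound.

**Easy cases.** If $\tau\ge L+2\sqrt L$, the right side of (5) is negative. Suppose $\tau\le L-\sqrt L$. Some coordinate is at most $T/b$, so Lemma 4(i) gives

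$$\frac1b\le\Pr[N_1\le T/b]\le\eta e^\tau\frac{1+\epsilon}\epsilon.$$

Thus $\eta\ge\delta e^{\sqrt L}/(2L(1+L))\ge3L\delta$, which implies (5). For the remaining $\tau$, (5) is trivial if $\epsilon>\sqrt L$. From now on, assume

$$L-\sqrt L\le\tau\le L+2\sqrt L,\qquad\epsilon\le\sqrt L.$$

**A common estimate.** Call $M\in\{0,\dots,T\}$ *high* if $\epsilon M\ge L-4\sqrt L$. For high $M$, we have $\epsilon(M-M_0)\ge\theta L$, where $\theta=1-6/\sqrt L\ge1/2$.

Consider a cell with at most $k\le d$ frozen coordinates, so that $n-1\ge d-k$. Put $w=\epsilon(W+b)/b$ and $\gamma=\theta(1-k/d)$, reading $k/d$ as 0 when $k=0$. Since $\ln(1+\theta t)\ge\theta\ln(1+t)$, Lemma 4(ii) gives, for high $M$,

$$\Pr[N_1=M,\,N_{-1}\in C]\le2\eta\,\pi(C)\big[be^\epsilon+e^{\epsilon M+w-\gamma\varphi(w)}\big].\tag{6}$$

By Lemma 1(a), we also have $\gamma\Phi\ge\Phi-12-k\Phi/d$.

Below we sum such probabilities over $M$ and over disjoint cells, with weights at most $L$. We bound the values of $M$ that are not high by Lemma 4(i). Since $T+1\le4L^2/\epsilon$, these values and the terms $be^\epsilon$ together contribute at most

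$$\frac\eta\epsilon\,4L^3\big(e^{L-4\sqrt L}+2Le^{\sqrt L}\big)\le\frac\eta\epsilon e^{L-3\sqrt L}\le\frac\eta\epsilon e^{\tau-\Phi}.\tag{7}$$

We now prove one bound for each term in the definition of $P$.

**First bound.** With probability at least $1/b$, $N_1$ is a smallest coordinate. For each high $M\le T/b$, apply (6) with $k=0$ to the single cell $\{z:z_j\ge M\text{ for all }j\}$. Here $W=T-bM$, so $\epsilon M+w=\tau+\epsilon$. The exponent in (6) is at most

$$\tau+\epsilon-\Phi+12-(\varphi(w)-\Phi)/2.$$

As $M$ varies, the values of $w$ are $\epsilon$ apart. Lemma 1(d) and (7) give

$$\epsilon/\eta\le b^{3/2}\,e^{\tau-\Phi+O(1+\epsilon)}.\tag{8}$$

**Second bound.** Suppose $b\ge4$, and let $k=\lceil b/\sqrt L\rceil\le d$. To break ties, fix distinct $\alpha_1,\dots,\alpha_b\in[0,1)$ and write $\tilde z_j=z_j+\alpha_j$. For an integer vector $z$ indexed by some of the buckets, define

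$$H_z(\mu)=\sum_{j:\,\tilde z_j\le\mu}\big(1+\epsilon(\mu-\tilde z_j)\big),\qquad\mu(z)=\min\{\mu\in\mathbb R:H_z(\mu)\ge k\}.$$

The $\tilde z_j$ are distinct, and $H_z<k$ to the left of $\mu(z)$. Therefore

$$\#\{j:\tilde z_j\le\mu(z)\}\le k,\qquad\epsilon\sum_j(\mu(z)-\tilde z_j)_+\le k.\tag{9}$$

Since $H_N(\mu(N))\ge k$, some bucket contributes at least $k/b$ to this sum in expectation. By exchangeability, we may relabel so that it is bucket 1. Its contribution is at most $k+1\le L$ by (9). Because $\mu(N)\le\mu(N_{-1})$, its contribution is also at most

$$(1+t)\,\mathbf 1[t\ge0],\qquad\text{where } t=\epsilon\big(\mu(N_{-1})-\tilde N_1\big).$$

Assign a cell to each $z\in\mathbb Z_{\ge0}^{b-1}$ as follows. Freeze the coordinates with $\tilde z_j\le\mu(z)$, and let the others range over all nonnegative values whose perturbation exceeds $\mu(z)$. Within this cell, $H_z$ does not change on $(-\infty,\mu(z)]$. So $\mu$ is constant on each cell, and the cells form a partition. By (9), each cell has at most $k$ frozen coordinates and satisfies

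$$\sum_j\ell_j\ge(b-1)(\mu-1)-k/\epsilon.$$

Fix a cell and a height $N_1=M$ with $t\ge0$. Then $\mu\ge M+t/\epsilon$, so

$$T=M+\sum_j\ell_j+W\ \ge\ bM+(b-1)t/\epsilon-b-k/\epsilon+W.$$

Multiplying by $\epsilon/b$ gives $\epsilon M+w\le\tau+1+2\epsilon-t/2$. The exponent in (6) is thus at most

$$\tau-\Phi+k\Phi/d-t/2+O(1+\epsilon).$$

Within one cell, the values of $t$ are $\epsilon$ apart, so $\sum_M(1+t)e^{-t/2}=O(1+1/\epsilon)$. Summing over cells and adding (7) bounds the expected contribution of bucket 1:

$$\frac kb\le\frac\eta\epsilon\,e^{\tau-\Phi+k\Phi/d+O(1+\epsilon)}.$$

If $b\ge\sqrt L$, then $b/k\le\sqrt L$ and $k\Phi/d\le8$. If $b<\sqrt L$, then $k=1$ and $\Phi/d\le\varphi(b)/d\le2+\ln(1+L/b^2)$. In both cases,

$$\epsilon/\eta\le(\sqrt L+L/b)\,e^{\tau-\Phi+O(1+\epsilon)}.\tag{10}$$

For $b\le3$, (10) follows from (8).

**Conclusion.** Combining (8) and (10),

$$\eta\ge\epsilon e^{-L}\,e^{\Lambda-\tau-O(1+\epsilon)}\ge\delta\,e^{\Lambda-\tau-O(1+\epsilon)}.$$

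Since $e^t\ge t$, this proves (5), and with it Theorem 1. □

## D. ANALYSIS OF ACCURACY

We prove Theorem 3. In this appendix, implied constants may depend on quantities that are fixed along the sequence.

For SkewedNoise with $a=1/\kappa$, Theorem 2 gives $m=\kappa L+O(1)$, and hence offset at most $\lambda(\kappa L+O(1))$. The variance of $Y_i$ tends to $1/a^2+1/c^2$. Rounding is negligible because $\lambda\to\infty$. With $s=\mathbb EX_i$, this gives the claimed value.

For the lower bound, pass to a subsequence on which $\mathrm{MSE}/\lambda^2\to\sigma^2<\infty$. Then $s\le o+O(\lambda)$, so $\limsup s/(\lambda L)\le\kappa$. Let $N$ be given by Lemma 3. Discard coordinates so that $b\le L^2$, while still $b/L\to\infty$. Put $U_j=\epsilon(N_j-s/A)$. Since $\epsilon\to0$, we have $\limsup\mathbb EU_1^2\le\sigma^2$.

Let $\hat\nu$ be the empirical law of $U_3,\dots,U_b$. Laws with second moment at most a given constant form a compact set in the 1-Wasserstein metric. Along a further subsequence, $(U_1,U_2,\hat\nu)$ therefore converges in distribution to some $(V_1,V_2,\nu)$. Including $U_1$ or $U_2$ in the empirical law does not change this limit.

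By exchangeability, $U_1,U_2$ are samples without replacement from the full empirical law. These are within total variation distance $1/b$ of samples with replacement, as in [6]. Hence, given $\nu$, the variables $V_1,V_2$ are independent with law $\nu$. Also $\mathbb E\operatorname{Var}(\nu)\le\mathbb EV_1^2\le\sigma^2$.

Let $F$ be the distribution function of $\nu$, and let $G(y)=\int(v-y)_+\,d\nu(v)$. We bound $\operatorname{Var}(\nu)$ almost surely, in three steps.

**The two tails share one budget.** Fix $t>0$ and apply (3) $\lceil t/\epsilon\rceil$ times to buckets 1 and 2. These moves leave $\hat\nu$ unchanged, and the total additive error is $O(\delta/\epsilon)\to0$. So the law of $(V_1,V_2,\nu)$ is at most $e^t$ times the law of $(V_1+t,V_2-t,\nu)$.

Condition on $\nu$ and integrate the function $\mathbf 1[v_1\le x+t]\,(v_2-y)_+$. Almost surely,

$$F(x+t)\,G(y)\le e^tF(x)\,G(y+t)\tag{11}$$

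for all $x,y$ and all rational $t>0$. By right-continuity, it holds for all $t>0$.

Choosing $y$ with $G(y)>0$ gives $F(x+t)\le e^tF(x)$. So $F$ is positive and $\ln F$ is Lipschitz. Then (11) gives $G(y)\le e^tG(y+t)$, so $G$ is positive everywhere. Define

$$c=\sup_y\frac{1-F(y)}{G(y)}>0,\qquad a=1-c.$$

Since $G'=-(1-F)$, letting $t\downarrow0$ in (11) gives $(\ln F)'\le a$ almost everywhere. In particular, $a>0$.

**The offset limits the right tail.** We claim that $c\le1-1/\kappa$ almost surely. Suppose not. Then there are constants $y$, $K$, $\beta>0$ and $c'\in(1-1/\kappa,1)$ such that, with positive probability,

$$V_1<K\quad\text{and}\quad1-F(y)>\max\{\beta,\,c'G(y)\}.$$

These are open conditions on $(V_1,\nu)$. Put $n=\#\{j\ge2:U_j>y\}$. By the portmanteau theorem, the event

$$\mathcal E=\Big\{U_1<K,\quad n>\beta(b-1),\quad\sum_{j\ge2}(U_j-y)_+<n/c'\Big\}$$

eventually has probability bounded away from zero.

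Partition the values of $N_{-1}$ into cells by freezing the coordinates with $U_j\le y$ and leaving the others free subject to $U_j>y$. On $\mathcal E$, the height $M=N_1$ and the slack $W$ satisfy

$$\epsilon M\le(\kappa+o(1))L=o(n),\qquad\epsilon(W+b)\le(1/c'+o(1))\,n.$$

Also $\epsilon M_0=O(\ln L)$. For $\epsilon M\ge L/2$, it follows, uniformly on $\mathcal E$, that

$$(n-1)\ln\Big(1+\frac{M-M_0}{W+b}\Big)\ge c'\epsilon M-o(L).$$

Condition on $T$. Apply Lemma 4(i) when $\epsilon M<L/2$, and Lemma 4(ii) otherwise. Sum over the cells and the $O(L/\epsilon)$ heights, and then average over $T$. This gives

$$\Pr[\mathcal E]\le O(L\delta/\epsilon)\,\big(e^{L/2}+L^2+e^{(1-c')\kappa L+o(L)}\big).$$

The right side tends to zero, because $\delta/\epsilon=O(e^{-L})$ and $(1-c')\kappa<1$. This contradiction proves the claim.

**The variance.** Any continuous law whose functions $F,G$ satisfy $G\ge(1-F)/c$ has variance at least $1/c^2$. Indeed, for independent samples $V,V'$,

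$$\operatorname{Var}V=\mathbb E(V'-V)_+^2=2\,\mathbb E\int_V^\infty G\ \ge\ \frac2c\,\mathbb EG(V)\ \ge\ \frac2{c^2}\,\mathbb E(1-F(V))=\frac1{c^2}.$$

Split $\nu$ at a point $y$ with $F(y)=c$. The part above $y$ has mass $a$, and its conditional law inherits the inequality $G\ge(1-F)/c$. So this law has mean at least $y+1/c$ and variance at least $1/c^2$.

The part below $y$ has mass $c$. The bound $(\ln F)'\le a$ gives $\int_{-\infty}^xF\ge F(x)/a$ for all $x$, which is the mirror image of the same inequality. So its conditional law has mean at most $y-1/a$ and variance at least $1/a^2$.

By the law of total variance,

$$\operatorname{Var}(\nu)\ge\frac a{c^2}+\frac c{a^2}+ac\Big(\frac1a+\frac1c\Big)^2=\frac1{(1-c)^2}+\frac1{c^2}.$$

The right side is decreasing on $(0,1/2]$, and $c\le1-1/\kappa\le1/2$. Therefore $\sigma^2\ge\kappa^2+\kappa^2/(\kappa-1)^2$. □
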